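\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\prob}{{\bf P}}
\newcommand{\e}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Global Convergence of the ODE Limit\\ for Online Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online actor-critic algorithm learns from Markovian data whose law depends on the policy being trained. Wang and Sirignano showed that a tabular softmax version, after a rescaling of time, follows an ordinary differential equation (ODE), along which the critic error is $O(1/\log^2 t)$ and the optimality gap of the actor is $O(1/\log t)$. We give a short, self-contained proof of these results. The hardest step has been to rule out suboptimal limits of the softmax dynamics, which is done in the literature by a long case analysis of the logits. We replace that analysis with one identity: at each state, the exponential of minus a logit decreases at a rate equal to the estimated advantage of the action, multiplied by a factor common to all actions. Since the logits have a constant sum, this factor has infinite integral, so no advantage can have a positive limit. Both convergence rates follow from a single barrier lemma. The ODE limit is obtained with an error of order $N^{-1/2}$, where $1/N$ is the step size.
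\end{abstract}

\section{Introduction}

Actor-critic (AC) methods \cite{KT} train two models together. The critic estimates the value of the current policy, and the actor uses that estimate to take a policy gradient step. In an online method both models are updated after every transition, so the actor never sees an exact gradient and the samples are never stationary.

Wang and Sirignano \cite{WS} proved two theorems about such a method with tabular models. The first identifies an ODE limit as the step size vanishes. The second shows that, along the ODE, the critic tracks the value function and the actor becomes globally optimal, with rates. We reprove both theorems with the same rates, for arbitrary initial parameters and with ties between optimal actions allowed. Apart from elementary linear algebra and ODE theory, the only results used without proof are the inequalities of Doob and Gronwall.

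The main simplification concerns global optimality. In \cite{WS} it is reached through a theorem on convergence to stationarity and then ten lemmas adapted from \cite{AKLM}, five of whose proofs are left to that paper. Here Lemma \ref{key}, whose proof is a few lines long, takes the place of all of them.

\subsection{Related literature}

\paragraph{Policy gradient} Agarwal, Kakade, Lee and Mahajan \cite[Theorem 5.1]{AKLM} proved that exact softmax policy gradient converges to the optimal value. They first show that the value functions converge, a step we keep. They then partition the actions by the sign of the limiting advantage, refine the partition by comparing action probabilities, and follow the logits in each class to a contradiction. See \cite{LT} for an extension of their theorem to general state weights and \cite{KWD} for finite horizons. Mei, Xiao, Szepesv\'ari and Schuurmans \cite{MXSS} combined the theorem with a non-uniform \L ojasiewicz inequality to obtain a rate, and Liu, Li and Wei \cite{LLW} obtained the rate for every constant step size. Our rate argument follows the plan of \cite{MXSS}. To get the \L ojasiewicz inequality, we expand the optimality gap in the optimal advantages, as in \cite[Lemma 2.4]{LLW} and the works cited there. For bandits with a uniform initial policy, Walton \cite{Walton} gave a short ODE proof.

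The closest precedent we know for Lemma \ref{key} is due to Lattimore \cite[Lemma 3]{Lattimore}. He uses $e^{-\theta}$ together with the well-known conservation of the sum of the logits to bound the logits from below in a stochastic bandit. Varre, Rofin and Flammarion \cite{VRF} use differences of the same exponentials to prove order preservation in a model of attention. We have not seen these quantities used to determine the sign of the limiting advantages in a Markov decision process.

\paragraph{Actor-critic} Convergence of online AC to stationarity is studied in \cite{KT, WZXG}. Sampling the actor's data from a chain with restarts goes back to \cite{Konda}. The algorithm, the learning and exploration rates, and the two theorems considered below are those of \cite{WS}.

\paragraph{Stochastic approximation in RL} Removing Markovian noise with a Poisson equation is a classical method \cite{BMP}, and is also the method of \cite{WS}. Section \ref{sec:limit} is an economical version of it and contains no new idea. We solve the Poisson equation by inverting a finite matrix, so that no mixing estimates or time blocks are needed. For the critic we use the standard maximum-norm approach to ODEs driven by a contraction; see \cite{BS}.

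\section{Actor-Critic Algorithms}

Consider a Markov decision process with states $\cX$, actions $\cA$, transition kernel $p$, initial law $\mu$, reward $r$ and discount $\gamma\in(0,1)$. Write $\xi=(x,a)$ for an element of $\cS=\cX\times\cA$, and put $m=|\cS|$. All norms are maximum norms. For $v:\cX\to\mathbb R$ and a law $\rho$ on $\cX$, set $v(\rho)=\sum_x\rho(x)v(x)$ and $(pv)(x,a)=\sum_{x'}p(x'|x,a)v(x')$.

A policy $f$ chooses $a$ at $x$ with probability $f(x,a)$. It defines two stochastic matrices on $\cS$, the second of which restarts from $\mu$ with probability $1-\gamma$:
\begin{equation}
P_f(\xi,\xi')=p(x'|\xi)f(\xi'),\qquad
\widetilde P_f(\xi,\xi')=\big[\gamma p(x'|\xi)+(1-\gamma)\mu(x')\big]f(\xi').
\end{equation}
The action value, state value, advantage and objective of $f$ are
\begin{equation}
\begin{aligned}
Q^f&=(I-\gamma P_f)^{-1}r, & V^f(x)&=\sum_a f(x,a)Q^f(x,a),\\
A^f(x,a)&=Q^f(x,a)-V^f(x),\qquad & J(f)&=V^f(\mu).
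\end{aligned}
\end{equation}
Thus $Q^f=r+\gamma P_fQ^f=r+\gamma pV^f$. (In \cite{WS}, $Q^f(x,a)$ is written $V^f(x,a)$.) For the process that starts from $\rho$ and follows $p$ and $f$, define the probability measures
\begin{equation}\label{visit}
\nu^f_\rho(x)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\prob(x_k=x),\qquad \sigma^f_\rho(x,a)=\nu^f_\rho(x)f(x,a).
\end{equation}
Separating the term $k=0$ shows that $\nu^f_\mu\ge(1-\gamma)\mu$ and that $\sigma_\mu^f\widetilde P_f=\sigma_\mu^f$. When $P_f$ is irreducible, $\pi^f$ denotes its stationary law.

Let $u\equiv1/|\cA|$ be the uniform policy. Given logits $\theta\in\mathbb R^{\cS}$ and an exploration rate $\eta_t\in(0,1]$, the actor's policy and the exploration policy are
\begin{equation}
f_\theta(x,a)=\frac{e^{\theta(x,a)}}{\sum_b e^{\theta(x,b)}},\qquad g_{t,\theta}=\eta_t u+(1-\eta_t)f_\theta .
\end{equation}
Fix $\alpha>0$, a learning rate $\zeta_t$, an integer $N\ge1$ and initial tables $Q_0,\theta_0\in\mathbb R^{\cS}$. Put $f_k=f_{\theta_k}$ and $g_k=g_{k/N,\theta_k}$. The algorithm draws samples $\xi_k=(x_k,a_k)$ and $\widetilde\xi_k=(\widetilde x_k,\widetilde a_k)$, started arbitrarily. With $\cF_k$ generated by both sequences up to step $k$,
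\begin{equation}\label{sampling}
\prob(\xi_{k+1}=\cdot\mid\cF_k)=P_{g_k}(\xi_k,\cdot),\qquad
\prob(\widetilde\xi_{k+1}=\cdot\mid\cF_k)=\widetilde P_{f_k}(\widetilde\xi_k,\cdot).
\end{equation}
The updates are
\begin{equation}\label{updates}
\begin{aligned}
Q_{k+1}(x,a)&=Q_k(x,a)+\frac{\alpha}{N}\,\one_{\{\xi_k=(x,a)\}}\Big[r(\xi_k)+\gamma\sum_b g_k(x_{k+1},b)Q_k(x_{k+1},b)-Q_k(\xi_k)\Big],\\
\theta_{k+1}(x,a)&=\theta_k(x,a)+\frac{\zeta_{k/N}}{N}\,Q_k(\widetilde\xi_k)\,\one_{\{\widetilde x_k=x\}}\big[\one_{\{\widetilde a_k=a\}}-f_k(x,a)\big].
\end{aligned}
\end{equation}
In particular, $Q_k$ and $\theta_k$ are $\cF_k$-measurable.

\paragraph{Challenges for mathematical analysis:} The sampling kernels move with the actor. The critic learns more and more slowly at rarely chosen actions as exploration fades. Most seriously, the softmax gradient is small near every deterministic policy, so a vanishing gradient does not imply optimality.

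\paragraph{Overview of the proof:} A Poisson equation writes the accumulated sampling error as a martingale plus a bounded term, which gives the ODE. A barrier proportional to $\eta_t$ bounds the critic error. The state values are then increasing up to an integrable error, so they converge. Differentiating $e^{-\theta}$ shows that their limit is optimal, and a barrier proportional to $1/\log(1+t)$ gives the rate.

\section{Main Result}

The following assumptions are in force throughout.

\begin{assumption}
The sets $\cX$ and $\cA$ are finite, and $0\le r\le1$.
\end{assumption}

\begin{assumption}\label{irreducible}
The matrix $P_u$ is irreducible.
\end{assumption}

\begin{assumption}
The rates are $\zeta_t=1/(1+t)$ and $\eta_t=1/(1+\log^2(1+t))$.
\end{assumption}

\begin{remark}\label{consequences}
If $f>0$, then $P_f$ has the same positive entries as $P_u$, and $\widetilde P_f\ge\gamma P_f$. Hence both matrices are irreducible. The rates satisfy
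\begin{equation}\label{rates}
|\dot\eta_t|=2\log(1+t)\,\eta_t^2\,\zeta_t\le\zeta_t\quad(t\ge0),\qquad \lim_{t\to\infty}\zeta_t/\eta_t^{\,n}=0\quad\text{for every }n.
\end{equation}
\end{remark}

\begin{theorem}[Limit Equations]\label{thm:limit}
With $\bar f_t=f_{\bar\theta_t}$ and $\bar g_t=g_{t,\bar\theta_t}$, the system
\begin{equation}\label{ode}
\begin{aligned}
\frac{d\bar Q_t}{dt}(x,a)&=\alpha\,\pi^{\bar g_t}(x,a)\,\big[r+\gamma P_{\bar g_t}\bar Q_t-\bar Q_t\big](x,a),\\
\frac{d\bar\theta_t}{dt}(x,a)&=\zeta_t\,\sigma_\mu^{\bar f_t}(x,a)\Big[\bar Q_t(x,a)-\sum_b\bar f_t(x,b)\bar Q_t(x,b)\Big]
\end{aligned}
\end{equation}
has a unique solution on $[0,\infty)$ starting from $(Q_0,\theta_0)$. For every $T>0$ there is a constant $C_T$ such that, for all $N\ge\alpha$,
\begin{equation}\label{approx}
\e\sup_{t\in[0,T]}\Big[\|\theta_{\floor{Nt}}-\bar\theta_t\|+\|Q_{\floor{Nt}}-\bar Q_t\|\Big]\le\frac{C_T}{\sqrt N}.
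\end{equation}
\end{theorem}

\begin{theorem}[Global Convergence]\label{thm:global}
As $t\to\infty$, the solution of \eqref{ode} satisfies
\begin{equation}\label{critic}
\|\bar Q_t-Q^{\bar f_t}\|=O\Big(\frac1{\log^2t}\Big).
\end{equation}
If moreover $\mu(x)>0$ for every $x$, and $f^*$ is an optimal policy, then
\begin{equation}\label{actor}
J(f^*)-J(\bar f_t)=O\Big(\frac1{\log t}\Big).
\end{equation}
\end{theorem}

\begin{remark} We compare these statements with those of \cite{WS}.
\begin{itemize}
\item[(1)] There, both chains are assumed irreducible and aperiodic for every $\theta$, with stationary laws that are globally Lipschitz in the policy. Taking $\theta=0$ gives Assumption \ref{irreducible}, which is all we use. The left side of \eqref{approx} is stated there to vanish, without a rate.
\item[(2)] In \cite{WS}, $\sigma_\mu^f$ is defined without the factor $1-\gamma$, but it is used as the stationary probability law of $\widetilde P_f$ in deriving the ODE. We follow that use, which gives the ODE that the algorithm tracks. Theorem \ref{thm:global} holds with either normalization, since a constant positive factor in the actor equation changes only the constants in its proof.
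\end{itemize}
\end{remark}

Below, $c$ and $C$ denote positive constants that depend only on the decision process, $\alpha$ and $(Q_0,\theta_0)$. The constant $C_T$ may also depend on $T$.

\section{Derivation of the limit ODEs}\label{sec:limit}

We confine the parameters to a compact set, bound the sampling error on that set, and apply Gronwall's inequality.

\subsection{A Priori Bounds}

The following elementary barrier principle will be used three times.

\begin{lemma}\label{barrier}
On an interval $[t_0,t_1)$, let $\phi$ be a $C^1$ function with values in $\mathbb R^n$, and let $\beta$ be a positive $C^1$ function with $\|\phi_{t_0}\|<\beta_{t_0}$. Suppose that
\[
\frac{d}{dt}|\phi_t(i)|<\dot\beta_t\qquad\text{whenever}\qquad|\phi_t(i)|=\|\phi_t\|=\beta_t .
\]
Then $\|\phi_t\|<\beta_t$ on the whole interval.
\end{lemma}

\begin{proof}
At a first time with $\|\phi_t\|=\beta_t$, one of the functions $|\phi_t(i)|-\beta_t$ would reach zero from below. Its derivative there would be nonnegative, contrary to the hypothesis.
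\end{proof}

Put $R=\|Q_0\|+2/(1-\gamma)$, so that $\|Q_0\|<R$ and $1+\gamma R<R$.

\begin{lemma}\label{apriori}
If $N\ge\alpha$, then $\|Q_k\|\le R$ and $\|\theta_{k+1}-\theta_k\|\le R/N$ for all $k$. A solution of \eqref{ode} starting from $(Q_0,\theta_0)$ satisfies $\|\bar Q_t\|\le R$ and $\|d\bar\theta_t/dt\|\le2R\zeta_t$ for as long as it exists.
\end{lemma}

\begin{proof}
If $\|Q_k\|\le R$, the updated entry of $Q_{k+1}$ is a convex combination of the old entry and a number of modulus at most $1+\gamma R$. Hence $\|Q_{k+1}\|\le R$. For the ODE, if $|\bar Q_t(\xi)|=\|\bar Q_t\|=R$, then
\[
\frac d{dt}|\bar Q_t(\xi)|\le\alpha\,\pi^{\bar g_t}(\xi)\,(1+\gamma R-R)<0,
\]
so Lemma \ref{barrier} applies with $\beta\equiv R$. The bounds for the actor now follow from \eqref{updates} and \eqref{ode}.
\end{proof}

\subsection{Evolution of the Pre-limit Process}

Treat time as a parameter by setting $z=(t,Q,\theta)$, $z_k=(k/N,Q_k,\theta_k)$ and $\bar z_t=(t,\bar Q_t,\bar\theta_t)$. Then \eqref{updates} has the form
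\begin{equation}\label{recursion}
z_{k+1}=z_k+\frac1N\big(1,\;H_{z_k}(\xi_k,\xi_{k+1}),\;\widetilde H_{z_k}(\widetilde\xi_k)\big).
\end{equation}
The functions $H_z,\widetilde H_z$ and the kernels $P_{g_{t,\theta}},\widetilde P_{f_\theta}$ are smooth in $z$ on the open set $\{t>-1\}$. Averaging the increments in \eqref{updates} under the two stationary laws shows that \eqref{ode} is the equation $d\bar z_t/dt=F(\bar z_t)$, where
\begin{equation}\label{field}
F(z)=\Big(1,\;\sum_{\xi,\xi'}\pi^{g_{t,\theta}}(\xi)P_{g_{t,\theta}}(\xi,\xi')H_z(\xi,\xi'),\;\sum_\xi\sigma_\mu^{f_\theta}(\xi)\widetilde H_z(\xi)\Big).
\end{equation}
Fix $T>0$ and let $N\ge\alpha$. By Lemma \ref{apriori}, the points $z_k$ with $k\le NT$ and $\bar z_t$ with $t\le T$ lie in the compact convex set
\[
\cK_T=\{z:\ 0\le t\le T,\ \|Q\|\le R,\ \|\theta-\theta_0\|\le2RT\}.
\]
Consequently $\|z_{k+1}-z_k\|\le C_T/N$ for $k\le NT$.

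\subsection{Poisson Equations}

One lemma handles both chains. For the critic, let $y_k=\xi_k$ and $\Pi_z=P_{g_{t,\theta}}$, and let $G_z(y,y')$ be a coordinate of $H_z(y,y')$. For the actor, let $y_k=\widetilde\xi_k$ and $\Pi_z=\widetilde P_{f_\theta}$, and let $G_z(y,y')$ be a coordinate of $\widetilde H_z(y)$. In either case, write $\pi_z$ for the stationary law of $\Pi_z$ and put
\[
h_z(y)=\sum_{y'}\Pi_z(y,y')G_z(y,y'),\qquad \bar G(z)=\pi_zh_z .
\]
Thus $\bar G$ is the corresponding coordinate of $F$.

\begin{lemma}\label{poisson}
The function $\bar G$ is smooth, and
\[
\e\max_{n\le NT}\Big|\sum_{k=0}^{n-1}\big[G_{z_k}(y_k,y_{k+1})-\bar G(z_k)\big]\Big|\le C_T\sqrt N .
\]
\end{lemma}

\begin{proof}
Fix $y^\circ\in\cS$ and define a linear map on $\mathbb R^{\cS}$ by $L_z\psi=\psi-\Pi_z\psi+\psi(y^\circ)\one$. Then $\pi_zL_z\psi=\psi(y^\circ)$. If $L_z\psi=0$, it follows that $\psi(y^\circ)=0$ and $\psi=\Pi_z\psi$. By irreducibility $\psi$ is constant, hence zero. So $L_z$ is invertible, and $\psi_z=L_z^{-1}h_z$ is smooth in $z$ by Cramer's rule. Therefore $\bar G(z)=\pi_zL_z\psi_z=\psi_z(y^\circ)$ is smooth, and
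\begin{equation}\label{poisson-eq}
\psi_z-\Pi_z\psi_z=h_z-\bar G(z)\one .
\end{equation}
By \eqref{sampling} and \eqref{poisson-eq}, the variables
\[
D_{k+1}=G_{z_k}(y_k,y_{k+1})-\bar G(z_k)+\psi_{z_k}(y_{k+1})-\psi_{z_k}(y_k)
\]
are martingale differences for $(\cF_k)$. They are bounded by $C_T$ for $k\le NT$. The sum in the lemma equals
\[
\sum_{k=0}^{n-1}D_{k+1}+\psi_{z_0}(y_0)-\psi_{z_n}(y_n)+\sum_{k=0}^{n-1}\big(\psi_{z_{k+1}}-\psi_{z_k}\big)(y_{k+1}).
\]
On $\cK_T$ the map $z\mapsto\psi_z$ is bounded and Lipschitz, so everything after the first sum is bounded by $C_T$. By Doob's $L^2$ inequality, the maximum modulus of the first sum over $n\le NT$ has expectation at most $C_T\sqrt N$.
\end{proof}

\subsection{Identification of the Limit ODEs}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By Lemma \ref{poisson}, $F$ is smooth, so \eqref{ode} has a unique local solution. It stays in $\cK_T$ up to time $T$, for every $T$, and is therefore global. Summing \eqref{recursion} and applying Lemma \ref{poisson} to each coordinate gives
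\[
z_{\floor{Nt}}=z_0+\int_0^tF(z_{\floor{Ns}})\,ds+E_t,\qquad \e\sup_{t\le T}\|E_t\|\le\frac{C_T}{\sqrt N}.
\]
Here $E_t$ also absorbs the integral over $[\floor{Nt}/N,t]$, whose norm is at most $C_T/N$. Since $F$ is Lipschitz on $\cK_T$, Gronwall's inequality gives $\sup_{t\le T}\|z_{\floor{Nt}}-\bar z_t\|\le C_T\sup_{t\le T}\|E_t\|$ on every sample path. Taking expectations proves \eqref{approx}.
\end{proof}

\section{Convergence of Limit ODEs}

We need two classical formulas, the performance difference identity \cite{KL} and the policy gradient theorem \cite{SMSM}, and we include their proofs. For $v:\cX\to\mathbb R$, put
\[
A[v](x,a)=r(x,a)+\gamma(pv)(x,a)-v(x),
\]
so that $A^f=A[V^f]$.

\begin{lemma}
For every policy $f$, law $\rho$, function $v$ and logits $\theta$,
\begin{align}
(1-\gamma)\big[V^f(\rho)-v(\rho)\big]&=\sum_\xi\sigma^f_\rho(\xi)A[v](\xi),\label{pd}\\
(1-\gamma)\,\frac{\partial V^{f_\theta}(\rho)}{\partial\theta(\xi)}&=\sigma_\rho^{f_\theta}(\xi)A^{f_\theta}(\xi).\label{pg}
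\end{align}
\end{lemma}

\begin{proof}
For the process in \eqref{visit}, the right side of \eqref{pd} is $(1-\gamma)\,\e\sum_k\gamma^k[r(x_k,a_k)+\gamma v(x_{k+1})-v(x_k)]$. The terms in $v$ telescope, which proves \eqref{pd}.

Now take $v=V^{f_\theta}$ and $f=f_{\theta'}$. The right side becomes $\sum_x\nu_\rho^{f_{\theta'}}(x)\sum_bf_{\theta'}(x,b)A^{f_\theta}(x,b)$. Each factor is smooth in $\theta'$, because $(I-\gamma P_{f_{\theta'}})^{-1}$ is. Differentiate at $\theta'=\theta$. The inner sums vanish there, so the derivative of $\nu$ does not contribute. Substituting $\partial f_\theta(x,b)/\partial\theta(x,a)=f_\theta(x,b)[\one_{\{b=a\}}-f_\theta(x,a)]$ gives \eqref{pg}.
\end{proof}

\subsection{Critic convergence}

The critic relaxes at a rate no smaller than a power of $\eta_t$, while its target moves at the much smaller speed $O(\zeta_t)$. The dominant error is therefore the exploration bias, which is $O(\eta_t)$.

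\begin{proof}[Proof of \eqref{critic}]
We have $P_{\bar g_t}\ge\eta_tP_u$ entrywise, and $\sum_{j<m}P_u^j$ has positive entries by irreducibility. Hence
\begin{equation}\label{pi-lower}
\pi^{\bar g_t}=\frac1m\sum_{j=0}^{m-1}\pi^{\bar g_t}P_{\bar g_t}^j\ \ge\ \frac{\eta_t^m}{m}\,\pi^{\bar g_t}\sum_{j=0}^{m-1}P_u^j\ \ge\ c\,\eta_t^m
\end{equation}
in every coordinate. Also, $Q^f=r+\gamma pV^f$ and $\|A^f\|\le1/(1-\gamma)$, so \eqref{pg} and Lemma \ref{apriori} give $\|\frac d{dt}Q^{\bar f_t}\|\le C\zeta_t$.

Let $\phi_t=\bar Q_t-Q^{\bar f_t}$. Substituting $r=Q^{\bar f_t}-\gamma P_{\bar f_t}Q^{\bar f_t}$ in \eqref{ode} yields
\[
\dot\phi_t(\xi)=\alpha\,\pi^{\bar g_t}(\xi)\Big[\gamma P_{\bar f_t}\phi_t-\phi_t+\gamma\eta_t(P_u-P_{\bar f_t})\bar Q_t\Big](\xi)-\frac d{dt}Q^{\bar f_t}(\xi).
\]
Let $K\ge4R/(1-\gamma)$, so that $K\ge1$. If $|\phi_t(\xi)|=\|\phi_t\|=K\eta_t$, then by \eqref{pi-lower}
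\[
\frac d{dt}|\phi_t(\xi)|\le-\alpha\,\pi^{\bar g_t}(\xi)\big[(1-\gamma)K-2R\big]\eta_t+C\zeta_t\le K\big(-c\,\eta_t^{m+1}+C\zeta_t\big),
\]
where $c$ and $C$ do not depend on $K$. By \eqref{rates} there is a $t_0$, also independent of $K$, such that for $t\ge t_0$ the right side is strictly less than $-K\zeta_t\le K\dot\eta_t$. Enlarge $K$ so that $\|\phi_{t_0}\|<K\eta_{t_0}$. Lemma \ref{barrier} then gives $\|\phi_t\|<K\eta_t$ for all $t\ge t_0$.
\end{proof}

\subsection{Actor convergence}

Assume now that $\mu>0$. Change time to $s=\log(1+t)$, so that $ds=\zeta_t\,dt$ and $\eta_t=1/(1+s^2)$. A prime denotes $d/ds$. Write $\vartheta_s,f_s,\nu_s,\sigma_s,V_s,A_s$ for $\bar\theta_t,\bar f_t,\nu_\mu^{\bar f_t},\sigma_\mu^{\bar f_t},V^{\bar f_t},A^{\bar f_t}$ at $t=e^s-1$. The critic's estimate of the advantage at that time is
\[
B_s(x,a)=\bar Q_t(x,a)-\sum_bf_s(x,b)\bar Q_t(x,b).
\]
The actor equation and the critic bound \eqref{critic} give
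\begin{equation}\label{flow}
\vartheta_s'(x,a)=\nu_s(x)f_s(x,a)B_s(x,a),\qquad \varepsilon_s:=\|B_s-A_s\|\le\frac{C}{1+s^2}.
\end{equation}

\subsubsection{Convergence of the value functions}

\begin{lemma}\label{values}
The limit $V_\infty=\lim_{s\to\infty}V_s$ exists. Both $A_s$ and $B_s$ converge to $A_\infty:=A[V_\infty]$.
\end{lemma}

\begin{proof}
Use \eqref{pg}, \eqref{flow} and the inequality $2AB\ge A^2-(A-B)^2$. For every law $\rho$,
\begin{equation}\label{ascent}
2(1-\gamma)V_s'(\rho)=2\sum_\xi\sigma_\rho^{f_s}(\xi)\sigma_s(\xi)A_s(\xi)B_s(\xi)\ \ge\ \sum_\xi\sigma_\rho^{f_s}(\xi)\sigma_s(\xi)A_s(\xi)^2-\varepsilon_s^2 .
\end{equation}
Taking $\rho=\delta_x$, we see that the bounded function $2(1-\gamma)V_s(x)+\int_0^s\varepsilon_\tau^2\,d\tau$ is nondecreasing. So $V_s(x)$ converges. The other claims follow from $A_s=A[V_s]$ and $\varepsilon_s\to0$.
\end{proof}

\subsubsection{Global convergence}

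The next lemma is the central step.

\begin{lemma}\label{key}
$A_\infty(x,a)\le0$ for every state $x$ and action $a$.
\end{lemma}

\begin{proof}
Fix $x$ and put $\lambda_s=\nu_s(x)\big/\sum_be^{\vartheta_s(x,b)}>0$. By \eqref{flow}, $\big(e^{-\vartheta_s(x,a)}\big)'=-\lambda_sB_s(x,a)$. Thus, for every $a$,
\begin{equation}\label{identity}
0<e^{-\vartheta_s(x,a)}=e^{-\vartheta_0(x,a)}-\int_0^s\lambda_\tau B_\tau(x,a)\,d\tau .
\end{equation}

Suppose that $\int_0^\infty\lambda_s\,ds<\infty$. Since $B$ is bounded, \eqref{identity} shows that all logits at $x$ are bounded below. Their sum is constant, because $\sum_af_s(x,a)B_s(x,a)=0$, so they are also bounded above. As $\nu_s(x)\ge(1-\gamma)\mu(x)>0$, it follows that $\inf_s\lambda_s>0$, a contradiction.

Hence $\int_0^\infty\lambda_s\,ds=\infty$. If $B_s(x,a)$ had a positive limit, the right side of \eqref{identity} would tend to $-\infty$, which is impossible.
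\end{proof}

\begin{remark}
The argument does not depend on time being continuous. Consider steps $\delta_k(a)=w_kf_k(a)B_k(a)$ for the logits at one state, where $w_k$ stays in a compact subset of $(0,\infty)$, $B_k$ converges, and $\sum_a\delta_k(a)=0$. With $\lambda_k=w_k/\sum_be^{\theta_k(b)}$, the increment of $e^{-\theta_k(a)}$ is $-\lambda_kB_k(a)\int_0^1e^{-\tau\delta_k(a)}d\tau$. The integral stays between two positive constants, so the same proof gives $\lim_kB_k\le0$. This also replaces the case analysis in the proof of \cite[Theorem 5.1]{AKLM}.
\end{remark}

Optimality and the rate now come from a single use of \eqref{pd}.

\begin{proof}[Proof of \eqref{actor}]
Take $v=V_\infty$ and $\rho=\mu$ in \eqref{pd}. By Lemma \ref{key}, every policy $f$ satisfies
\begin{equation}\label{gap}
(1-\gamma)\big[V_\infty(\mu)-J(f)\big]=\sum_\xi\sigma_\mu^f(\xi)\,|A_\infty(\xi)|\ \ge\ 0 .
\end{equation}
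Since $J(f_s)\to V_\infty(\mu)$, we conclude that $V_\infty(\mu)=J(f^*)$.

Let $Y_s=J(f^*)-J(f_s)\ge0$. There is an $s_0\ge1$ such that $|A_\infty(\xi)|\le2|A_s(\xi)|$ for all $\xi$ and all $s\ge s_0$. Indeed, this is trivial where $A_\infty(\xi)=0$, and it follows from $A_s\to A_\infty$ elsewhere. For $s\ge s_0$, \eqref{gap} and the Cauchy--Schwarz inequality give
\[
(1-\gamma)^2Y_s^2\le\Big(2\sum_\xi\sigma_s(\xi)|A_s(\xi)|\Big)^2\le4m\sum_\xi\sigma_s(\xi)^2A_s(\xi)^2 .
\]
Combining this with \eqref{ascent} for $\rho=\mu$ and the bound on $\varepsilon_s$ in \eqref{flow}, we obtain
\[
Y_s'\le-c\,Y_s^2+\frac C{s^2},\qquad s\ge s_0 .
\]
Choose $K>s_0Y_{s_0}$ so large that $cK^2-C>K$. Whenever $Y_s=K/s$, we have $Y_s'<-K/s^2=(K/s)'$. By Lemma \ref{barrier}, $Y_s<K/s$ for all $s\ge s_0$. In the original time variable,
\[
J(f^*)-J(\bar f_t)<\frac K{\log(1+t)},\qquad t\ge e^{s_0}-1 .
\]
This proves \eqref{actor} and completes the proof of Theorem \ref{thm:global}.
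\end{proof}

\end{document}
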